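# Growing Particle Dual Averaging: Global Optimization of Non-convex Mean Field Models with a Sharp Polynomial Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that entropy-regularized mean field objectives can be minimized globally in polynomial time *without convexity*, at every fixed regularization strength $\lambda>0$. The algorithm is particle dual averaging with random restarts, where each run starts from one particle and increases the number of particles geometrically. If the loss has three bounded functional derivatives, the cost of reaching accuracy $\epsilon$ is polynomial in $1/\epsilon$, with no dependence on the dimension beyond the cost of evaluating the model. This covers mean field residual networks with bounded smooth blocks, on arbitrary data and uniformly in the depth. When the global minimizer is non-degenerate, the number of restarts does not depend on $\epsilon$. For $\beta$-weakly convex losses the cost is $\epsilon^{-\beta/(3\lambda)-O(1)}$, and we prove that no oracle algorithm can improve the constant $1/3$. The proof is a change of measure in which finite-particle noise performs the global search. It also gives a polynomial guarantee for noisy gradient descent with neuron duplication.

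## 1 Introduction

In the mean field regime, training a wide neural network becomes an optimization problem over probability distributions. For two layers and a convex loss this problem is convex. Nitanda, Wu and Suzuki (2021) used this fact to design *particle dual averaging* (PDA), which minimizes the entropy-regularized risk in time polynomial in $1/\epsilon$ for any fixed regularization strength. They named deep models and other nonlinear functionals as directions for further work.

In both directions convexity is lost. The output of a deep network is nonlinear in the distribution of its parameters, and a non-convex free energy can have many local minimizers. The mean field dynamics can remain at one of them forever, and a system of $M$ particles can need time exponential in $M$ to leave it. Since accuracy requires large $M$, accuracy and exploration appear to conflict. We therefore ask:

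> *Can a particle method find the global minimum of a non-convex mean field objective in polynomial time, at any fixed regularization strength?*

The answer is yes. Suppose that $M$ particles approximate a global minimizer to within the Monte Carlo error $M^{-1/2}$. Then the law of each new particle is within $O(1/M)$ of that minimizer in KL divergence. An entire new generation is thus within $O(1)$ of an exact sample. With geometric growth there are only $O(\log(1/\epsilon))$ generations, so a run succeeds with probability $\epsilon^{O(1)}$.

### 1.1 Contributions

- **Global convergence without convexity.** One run of growing PDA ends near any prescribed global minimizer with polynomially large probability (Theorem 1). Restarts give a polynomial-time global optimizer for every loss with three bounded derivatives (Corollary 1).
- **Deep networks.** The guarantee holds for residual networks with bounded smooth blocks. Its constants do not depend on the depth, the input dimension or the sample size (Proposition 1).
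- **The sharp exponent.** The exponent is governed by the nearly flat directions at the minimizer. For $\beta$-weakly convex losses it is $\beta/(3\lambda)+O(1)$, and Theorem 3 gives a matching lower bound.
- **Noisy gradient descent.** Duplicating all neurons at regular intervals makes the discrete-time mean field Langevin algorithm, with restarts, a polynomial-time global optimizer as well (Theorem 4).

As in the convex theory of PDA, the bounds are not polynomial in $1/\lambda$.

### 1.2 Related Literature

**Convex mean field optimization.** PDA was followed by particle dual coordinate ascent (Oko et al., 2022), the convex analysis of mean field Langevin dynamics (Nitanda et al., 2022; Chizat, 2022), and entropic fictitious play (Chen et al., 2023). Their global guarantees use convexity. For non-convex losses, Lavigne (2026) gives rates of convergence to stationarity.

**Deep mean field networks.** Jabir et al. (2019) prove convergence under strong regularization. Lu et al. (2020) and Ding et al. (2022) identify the limit of training provided that it exists, and Barboni et al. (2024) obtain local rates. At arbitrary regularization strength, Daudin and Delarue (2025) show that the minimizer is generically non-degenerate and satisfies a local Polyak–Łojasiewicz inequality. Their result does not say how to reach its neighborhood. Tsipory et al. (2026) use a different change of measure to keep the tangent kernel well conditioned under Langevin training.

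**Escaping local minimizers.** Yasodharan and Sundaresan (2019) obtain global convergence for finite-state systems by adding particles at a logarithmic rate, so that $M$ particles take time exponential in $M$. Leclerc and Monmarché (2026) add noise to a known finite-dimensional statistic that carries the non-convexity. When the non-convex part is a known quadratic form of low rank, one can search a grid (Vavasis, 1992; Koehler et al., 2022). Jain et al. (2018) give approximation schemes for dense graphical models that are exponential in a power of $1/\epsilon$. Our method needs no knowledge of the non-convex directions, which may vary with the distribution.

**Urn processes.** Generalized Pólya urns and stochastic approximation schemes reach each attainable attractor with positive probability (Hill et al., 1980; Benaïm, 1999). This is the qualitative ancestor of Theorem 1. We need a bound that is quantitative, dimension-free, and valid at degenerate minimizers.

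### 1.3 Notations

For a signed measure $\mu$, we write $\mu(f)=\int f\,d\mu$, and $\|\mu\|_1$ is its total variation norm. Pinsker's inequality reads $\|q-q'\|_1^2\le2\,\mathrm{KL}(q\|q')$. The sub-Gaussian Orlicz norm is $\|\cdot\|_{\psi_2}$, and $c$ denotes a universal constant.

## 2 Problem Setting

### 2.1 Neural Networks and Mean Field Limit

A particle is a pair $\omega=(\xi,\theta)\in\Omega=\Xi\times\mathbb R^p$. The parameter $\theta$ is trained. The *tag* $\xi$, for example a layer index, has a fixed law $\nu$ on a standard Borel space $\Xi$. Let $\mathcal P$ be the set of probability measures on $\Omega$, and $\mathcal P_\nu$ the subset with tag marginal $\nu$. A loss is a function $F:\mathcal P\to\mathbb R$. The problem is *untagged* if $\Xi$ is one point.

**Example 1 (Residual network).** Let $\nu$ be uniform on $\{1,\dots,L\}$. For an input $x$, start from $z_0(x)\in\mathbb R^D$ and set
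$$z_l=z_{l-1}+\int \mathbb 1\{\xi=l\}\,f(\theta,z_{l-1},x)\,\mu(d\xi,d\theta),\qquad F(\mu)=\mathbb E_{(x,y)\sim\mathcal D}\,\ell(z_L,y).$$
For $\mu\in\mathcal P_\nu$ this is the mean field ResNet with step $1/L$ and one parameter distribution per layer. An empirical measure of $M$ particles gives a finite ResNet with $M$ units in total.

**Example 2 (Two-layer network with non-convex loss).** In the untagged case, take $F(\mu)=\mathbb E_{\mathcal D}\,\ell\big(\mu(h(\cdot,x)),y\big)$ with $|h|\le1$. The loss $\ell$ may be non-convex, such as the sigmoid loss.

### 2.2 Regularized Risk Minimization

Fix a prior $p_0$ on $\mathbb R^p$ and put $\pi=\nu\otimes p_0$. We solve
$$\min_{q\in\mathcal P_\nu}\big\{\mathcal L(q)=F(q)+\lambda\,\mathrm{KL}(q\|\pi)\big\}.\tag{1}$$
For Gaussian $p_0$, the regularizer is weight decay plus negative entropy, up to a constant.

**Assumption 1.**

**(A1)** There are jointly measurable kernels $F^{(j)}(\mu;\omega_1,\dots,\omega_j)$, $j=1,2,3$, symmetric in the $\omega$'s and bounded by $B$. With $F^{(0)}=F$, they satisfy, for all $\mu,\mu'\in\mathcal P$,
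$$F^{(j-1)}(\mu';\cdot)-F^{(j-1)}(\mu;\cdot)=\int_0^1\!\!\int F^{(j)}\big(\mu+s(\mu'-\mu);\cdot,\omega\big)\,(\mu'-\mu)(d\omega)\,ds.$$

We write
$$V[\mu]=F^{(1)}(\mu;\cdot)/\lambda,\qquad b=\max\{1,B/\lambda\}.$$
Global convergence needs only **(A1)**. The next condition is used for the sharp exponent.

**(A2)** The problem is untagged and $F$ is *$\beta$-weakly convex*: $F(\mu)+\frac\beta2\|\mu(\phi)\|^2$ is convex for some map $\phi$ into the unit ball of a separable Hilbert space.

Example 2 satisfies **(A1)** if $\ell$ has three bounded derivatives. It satisfies **(A2)** if $\partial_z^2\ell\ge-\beta$, with $\phi(\theta)=h(\theta,\cdot)\in L^2(\mathcal D)$.

**Proposition 1.** *In Example 1, suppose that $f$ and $\ell$ are $C^3$ in $z$. Suppose that they and their first three $z$-derivatives are bounded in norm by $B_0$ whenever $\|z-z_0(x)\|\le B_0+1$. Then **(A1)** holds with $B$ depending only on $B_0$.*

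**Remark.** An admissible block is $f=\sigma(a)\tanh(\sigma(u)^\top z+w^\top x)$, where $\theta=(a,u,w)$ and $\sigma$ maps into a fixed ball. The input weights $w$ are unconstrained. If a parameterization lets the block norms grow with $D$, then $B$ grows too. Appendix C shows that minibatch training on the expected risk is also covered.

### 2.3 Gibbs Distributions

For bounded $W:\Omega\to\mathbb R$, define
$$\mathcal G[W](d\omega)=\frac{e^{-W(\omega)}}{Z_W(\xi)}\,\pi(d\omega),\qquad Z_W(\xi)=\int e^{-W(\xi,\theta)}\,p_0(d\theta).$$
This is the unique minimizer of $q(W)+\mathrm{KL}(q\|\pi)$ over $\mathcal P_\nu$. Problem (1) has a global minimizer, and every global minimizer satisfies $q_*=\mathcal G[V[q_*]]$ (Appendix A.2). Without convexity this equation can have many other solutions.

## 3 Proposed Method

### 3.1 Growing Particle Dual Averaging

Fix a growth parameter $\rho\in(0,1/2]$ and set
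$$\eta=\frac1{1+b^2},\qquad g=\frac1{1-\eta\rho},\qquad m_t=g^{t-1}.$$

> **Algorithm 1: Growing PDA (one run)**
>
> **Input:** number of growth rounds $T\ge2$ and radius $r\in(0,1)$.
>
> Set $W_1=0$ and $J=\lceil1/r\rceil$. For $t=1,\dots,T+J-1$:
>
> 1. Set $M_t=\lceil m_t\rceil$ if $t<T$ (*growth*), and $M_t=\lceil r^{-8}\rceil$ otherwise (*refinement*).
> 2. *Inner loop:* draw $M_t$ independent particles from $q_t=\mathcal G[W_t]$. Let $\hat q_t$ be their empirical measure.
> 3. Update $W_{t+1}=(1-\eta)W_t+\eta V[\hat q_t]$.
>
> **Output:** the candidates $q_T,\dots,q_{T+J}$.

We perform independent runs and keep the candidate with the lowest estimated objective. Note that $\|W_t\|_\infty\le b$ for all $t$.

With $\alpha_s=\eta(1-\eta)^{-s}$, the iterate $q_{t+1}$ minimizes
$$\sum_{s\le t}\alpha_s\,q(V[\hat q_s])+\Big(1+\sum_{s\le t}\alpha_s\Big)\mathrm{KL}(q\|\pi).$$
The update is therefore resampled PDA with geometric weights. The essential change is the schedule $M_t$, which starts at one.

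### 3.2 Mean Field View

The guarantee cannot be derived from the mean field limit, because that limit fails. Take an untagged problem with $p_0=\mathcal N(0,1)$ and $F(\mu)=\Phi(\mu(\operatorname{sign}))$. Let $\Phi$ be smooth, equal to zero on $[-1,1/4]$, and equal to $-2\lambda$ at $1$. Then $\mathcal L(p_0)=0$, whereas $\min\mathcal L\le-2\lambda+\lambda\log2<-\lambda$.

With infinitely many particles, the iteration stays at $p_0$ forever. With a constant number $M$, Hoeffding's inequality shows that it moves within $T$ rounds with probability at most $Te^{-M/32}$. The small early generations of Algorithm 1 avoid this obstruction.

## 4 Convergence Analysis

Below, $C$ denotes a quantity bounded by a universal polynomial in $b/\rho$, and $\bar C$ a quantity bounded by $e^C$. Both may change from line to line. The notation $\tilde O$ hides logarithmic factors and constants depending on $(B,\lambda,\rho)$.

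### 4.1 Outer Loop Complexity

Fix any global minimizer $q_*$. Put $V_*=V[q_*]$ and $H=F^{(2)}(q_*;\cdot,\cdot)/\lambda$. Norms $\|\cdot\|_s$ and inner products of functions refer to $L^s(q_*)$, and $H$ also denotes the corresponding integral operator. Let
$$\Pi f=f-q_*(f\mid\xi),\qquad K=-\Pi H\Pi.$$
On the range of $\Pi$, the Hessian of $\mathcal L/\lambda$ at $q_*$ is $\mathrm{Id}-K$. Let $(\kappa_i,e_i)$ be orthonormal eigenpairs of the compact operator $K$, and define
$$I=\{i:\kappa_i>1-\rho\},\qquad k=\sum_{i\in I}\mathrm{Var}_{q_*}(He_i).$$
Thus $k$ is a weighted count of the directions with curvature below $\rho$.

**Lemma 1.** *Under **(A1)**, all $\kappa_i\le1$, and $k\le b^2$. Under **(A2)**, also $k\le\beta/\lambda$. If $q_*$ is $\rho$-non-degenerate, meaning $\mathrm{Id}-K\succeq\rho\,\mathrm{Id}$, then $k=0$.*

Since $g-1\le\eta$, we always have $gk\le k+1$.

**Theorem 1 (Global convergence).** *Assume **(A1)**. For every global minimizer $q_*$ and every $T\ge2$,*
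$$\mathbb P\Big[\|W_T-V_*\|_3\le C\sqrt{T/m_T}\Big]\ \ge\ e^{-C}\,m_T^{-gk/2}.$$
*On this event, both $\mathrm{KL}(q_T\|q_*)$ and $(\mathcal L(q_T)-\mathcal L(q_*))/\lambda$ are at most $\bar C\,T/m_T$.*

The exponent depends only on the Hessian at $q_*$. Other local minimizers, and the barriers between them, affect only the factor $e^{-C}$.

The refinement phase improves the objective gap from quadratic to cubic in the distance to $q_*$.

**Theorem 2 (Refinement).** *Assume **(A1)** and $r\le1/\bar C$. Condition on any history with $\|W_T-V_*\|_3\le r$. Then, with probability at least $1/2$,*
$$\min_{T<t\le T+J}\mathcal L(q_t)-\mathcal L(q_*)\le\lambda\bar Cr^3.$$

### 4.2 Inner Loop Complexity

To sample from $\mathcal G[W]$, draw $\xi\sim\nu$. Then repeatedly propose $\theta\sim p_0$ and accept with probability $e^{-W(\xi,\theta)-b}$. This is exact and uses at most $e^{2b}$ proposals on average. The same sampler lets us compare candidates.

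**Lemma 2.** *If $\|W\|_\infty\le b$, then $\mathcal L(\mathcal G[W])$ can be estimated to accuracy $\epsilon\le\lambda$, with probability $1-\delta$, from $O((\lambda b/\epsilon)^2\log(2/\delta))$ particles and one evaluation of $F$.*

**Remark.** Suppose that $p_0$ is Gaussian and $\nabla_\theta V[\mu]$ is uniformly Lipschitz. Then Step 2 can use the Langevin algorithm, as in the original PDA. By Holley and Stroock (1987) and Vempala and Wibisono (2019), total variation error $\delta'$ costs $\mathrm{poly}(p,1/\delta')$ steps at fixed $b$. Taking $\delta'$ to be $\delta$ divided by the total number of particles adds at most $\delta$ to the failure probability.

### 4.3 Total Complexity

**Corollary 1 (Total complexity).** *Assume **(A1)**, and suppose that $k\le\bar k\le b^2$ at some global minimizer. With probability $1-\delta$, restarted growing PDA returns $q$ with $\mathcal L(q)\le\min\mathcal L+\epsilon$. It uses $\tilde O(\epsilon^{-g\bar k/3})$ runs, each with $\tilde O(\epsilon^{-1/3})$ rounds and $\tilde O(\epsilon^{-3})$ particles. In particular, the following numbers of runs suffice.*

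| Setting | Number of runs |
|---|---|
| **(A1)** only, including ResNets of any depth | $\tilde O(\epsilon^{-(b^2+1)/3})$ |
| **(A1)** and **(A2)** | $\tilde O(\epsilon^{-(\beta/\lambda+1)/3})$ |
| **(A1)** and a $\rho$-non-degenerate global minimizer | $\bar C\log(2/\delta)$ |

*In the last case refinement can be omitted. Training then uses $\tilde O(\epsilon^{-1})$ particles, and comparing the runs uses $\tilde O(\epsilon^{-2})$.*

By Lemma A below, sampling $\tilde O(\epsilon^{-2})$ particles from $q$ gives, with high probability, a finite network whose loss is within $\epsilon$ of $F(q)$.

### 4.4 Lower Bound

An *oracle algorithm* may query any $\mu\in\mathcal P$ and receives $F(\mu)$ together with all three derivative kernels at $\mu$. It may be randomized, and its computation is unrestricted.

**Theorem 3 (Optimality of the exponent).** *Let $p\ge n\ge1$ be integers, $p_0=\mathcal N(0,I_p)$ and $\beta=(n+1)\lambda$. There is $A=A(n,\lambda)$ such that the following holds for every sufficiently small $\epsilon$ and every oracle algorithm making $N$ queries.*

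1. *For some loss satisfying **(A2)**, and **(A1)** with $B=c\beta$, the output is $\epsilon$-optimal with probability at most $A(N+1)\epsilon^{n/3}$.*
2. *For some such loss with a unique minimizer $q_*$, the output satisfies $\mathrm{KL}(q\|q_*)\le\epsilon$ with probability at most $A(N+1)\epsilon^{n/2}$.*

Algorithm 1 makes one query per round and one per candidate. For integer $\beta/\lambda\ge2$, the query complexity of global minimization on this class therefore lies between
$$\Omega\big(\epsilon^{-\frac{\beta}{3\lambda}+\frac13}\big)\qquad\text{and}\qquad\tilde O\big(\epsilon^{-\frac{\beta}{3\lambda}-\frac23}\big).$$
Part 2 shows that the exponent in Theorem 1 is also optimal on this class, up to an additive constant.

## 5 Extension to Noisy Gradient Descent

The same principle applies to the mean field Langevin algorithm. We consider untagged problems with $p_0=\mathcal N(0,I_p)$.

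**(A3)** $F(\mu)=\Phi(\mu(\phi))$ for a $C^2$ map $\phi$ into a separable Hilbert space, with $\|\phi\|,\|D\phi\|_{\rm op},\|D^2\phi\|_{\rm op}\le1$. On the unit ball, $\nabla\Phi$ is bounded by $B$ and is $B$-Lipschitz.

Here we take $V[\mu]=\langle\nabla\Phi(\mu(\phi)),\phi\rangle/\lambda$. Let $\tau=\lceil e^{2b}\rceil$ and start with one particle drawn from $p_0$. In a stage with $M$ particles, set $h=1/(8pM)$ and perform $\tau/h$ steps of
$$\theta^j\leftarrow\theta^j-h\big(\nabla V[\hat\mu](\theta^j)+\theta^j\big)+\sqrt{2h}\,\zeta^j,$$
where $\hat\mu$ is the current empirical measure and the $\zeta^j$ are fresh standard Gaussian vectors. Between stages, duplicate every particle. Duplication leaves the network function unchanged, as in Chen et al. (2016).

**Theorem 4.** *Assume **(A1)** and **(A3)**, and let $q_*$ be a global minimizer. At the end of the stage with $M$ particles, with probability at least $(2M)^{-15b^2\tau}$,*
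$$\|(\hat\mu-q_*)(\phi)\|^2\le\frac6M\qquad\text{and}\qquad\mathcal L(\mathcal G[V[\hat\mu]])-\mathcal L(q_*)\le\frac{6\lambda b^3}M.$$

With restarts and Lemma 2, this is again a polynomial-time global optimizer at fixed $\lambda$. Its exponent is much larger than that of PDA, and we do not claim that it is sharp.

## Conclusion

Growing the number of particles removes the need for convexity in entropy-regularized mean field optimization. The resulting polynomial guarantee covers deep residual networks, and its exponent is optimal for weakly convex losses up to an additive constant. Under **(A1)** alone, the optimal exponent remains undetermined between order $b$ and order $b^2$. The lower bound concerns an oracle class, so particular architectures may allow faster methods. Unbounded blocks and vanishing regularization are not covered.

---

# MISSING PROOFS

Dividing $\mathcal L$ by $\lambda$, we take $\lambda=1$ in all proofs.

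## A Preliminaries

### A.1 Sampling a Smooth Functional

The interpolation in the next proof follows Jourdain and Tse (2021).

**Lemma A.** *Let $\Psi:\mathcal P\to\mathbb R$ have two derivatives in the sense of **(A1)**, both bounded by $b$. Let $\hat q$ be the empirical measure of $M$ independent samples from $q$. Then*
$$\|\Psi(\hat q)-\Psi(q)\|_{\psi_2}\le\frac{cb}{\sqrt M},\qquad\big\|\Psi(\hat q)-\Psi(q)-(\hat q-q)(\Psi'(q))\big\|_{L^2}\le\frac{cb}M.$$

*Proof.* First allow separate bounds $b_1,b_2$ on the two derivatives. Put
$$\mu_i=q+\frac1M\sum_{j\le i}(\delta_{\omega_j}-q)\in\mathcal P,\qquad \partial_\omega(\mu)=(\delta_\omega-q)(\Psi'(\mu)).$$
By Taylor's formula, $\Psi(\mu_i)-\Psi(q)$ differs by at most $2b_2/M$ from $M^{-1}\sum_{j\le i}\partial_{\omega_j}(\mu_{j-1})$. This sum is a martingale with increments bounded by $2b_1/M$. Azuma's inequality gives
$$\|\Psi(\mu_i)-\Psi(q)\|_{\psi_2}\le c\big(b_1/\sqrt M+b_2/M\big),\qquad i\le M.\tag{2}$$
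This proves the first claim.

For the second, we must bound the martingale $M^{-1}\sum_j[\partial_{\omega_j}(\mu_{j-1})-\partial_{\omega_j}(q)]$. Its increments are orthogonal, and $\omega_j$ is independent of $\mu_{j-1}$. It therefore suffices to show, for each fixed $\omega$, that $\|\partial_\omega(\mu_i)-\partial_\omega(q)\|_{L^2}\le cb/\sqrt M$.

With $h=M^{-1/2}$, define
$$\Psi_h(\mu)=h^{-1}\big[\Psi((1-h)\mu+h\delta_\omega)-\Psi((1-h)\mu+hq)\big].$$
Then $|\Psi_h-\partial_\omega|\le4bh$, and the two derivatives of $\Psi_h$ are bounded by $2b$ and $2b/h$. Applying (2) to $\Psi_h$ gives the required bound. ∎

### A.2 Minimizers and Their Hessians

**Existence.** The densities of a minimizing sequence have bounded entropy, so they are uniformly integrable. A subsequence converges weakly in $L^1(\pi)$ to a feasible density. Its $M$-fold tensor powers are uniformly integrable and converge on product sets, so they also converge weakly. Hence $q\mapsto\mathbb E F(\hat q)$ is continuous along the subsequence. By Lemma A it converges uniformly to $F$ as $M\to\infty$, so $F$ is continuous along the subsequence too. Lower semicontinuity of KL gives a minimizer.

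**Optimality condition.** Compare $q_*$ with $q_*+s(q-q_*)$, use convexity of KL, and let $s\downarrow0$. This shows that $q_*$ minimizes $q(V_*)+\mathrm{KL}(q\|\pi)$. Thus $q_*=\mathcal G[V_*]$.

**Bregman divergence.** Let $D_F(q',q)=F(q')-F(q)-(q'-q)(V[q])$. Taylor's formula gives
$$|D_F(q',q)|\le\tfrac b2\|q'-q\|_1^2,\qquad|D_F(q',q)-D_F(q,q')|\le b\|q'-q\|_1^3.\tag{3}$$
Take $q=\mathcal G[W]$ and $q'\in\mathcal P_\nu$. Functions of the tag integrate to zero against $q'-q$, so
$$\Delta(q',q):=\mathcal L(q')-\mathcal L(q)-(q'-q)(V[q]-W)=D_F(q',q)+\mathrm{KL}(q'\|q)\le(1+b)\,\mathrm{KL}(q'\|q).\tag{4}$$
In particular, $\Delta(q',q_*)=\mathcal L(q')-\mathcal L(q_*)\ge0$.

**Lemma B.** *Let $q=\mathcal G[V_*+U]$ with $\|U\|_\infty\le2b$. Both $\mathrm{KL}(q\|q_*)$ and $\mathrm{KL}(q_*\|q)$ are at most $\min\{\bar C\|U\|_3^2,\ \frac12\|U\|_\infty^2\}$. Moreover, $\Delta(q_*,q)\ge-\bar C\|U\|_3^3$.*

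*Proof.* Let $\Lambda(s)=\int\log q_*(e^{-sU}\mid\xi)\,\nu(d\xi)$. The two divergences equal $\int_0^1s\Lambda''\,ds$ and $\int_0^1(1-s)\Lambda''\,ds$. Up to sign, $\Lambda''$ and $\Lambda'''$ are averaged conditional central moments of $U$ under a measure whose density with respect to $q_*$ is at most $e^{4b}$. This gives the first claim, and also $|\Lambda'''|\le8e^{4b}\|U\|_3^3$.

The two divergences therefore differ by at most $\bar C\|U\|_3^3$. By (3) and Pinsker's inequality, so do $\Delta(q_*,q)$ and $\Delta(q,q_*)$. The latter is nonnegative. ∎

*Proof of Lemma 1.* For bounded $e=\Pi e$, (4) and **(A1)** give
$$0\le\mathcal L((1+se)q_*)-\mathcal L(q_*)=\tfrac{s^2}2\langle e,(\mathrm{Id}-K)e\rangle+O(|s|^3).$$
Eigenfunctions with $\kappa_i\ne0$ are bounded, because $e_i=-\Pi He_i/\kappa_i$. Hence $\kappa_i\le1$. Next, $k\le\sum_i\|He_i\|_2^2\le\|H\|_{\rm HS}^2\le b^2$.

In the untagged case, $\mathrm{Var}_{q_*}(He_i)=\kappa_i^2\le\kappa_i$ for $i\in I$. Weak convexity gives $\kappa_i\le\beta\|q_*(e_i\phi)\|^2$, and Bessel's inequality gives $\sum_i\|q_*(e_i\phi)\|^2\le1$. Hence $k\le\beta$. In the non-degenerate case, $I$ is empty. ∎

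## B Proof of Main Results

### B.1 Growth Phase: Proof of Theorem 1

Let $\mathbb P$ be the law of the particles drawn in rounds $1,\dots,T-1$. We construct a law $\mathbb Q$ under which the run succeeds, and then bound $\mathrm{KL}(\mathbb Q\|\mathbb P)$. Under both laws, $W_t$ is the same function of the particles. Put $U_t=W_t-V_*$, so that $\|U_t\|_\infty\le2b$.

**Step 1: a stabilized linearization.** Define
$$Sf=\sum_{i\in I}s_i\langle f,e_i\rangle e_i,\qquad s_i=1-\frac{1-\rho}{\kappa_i}\in[0,\rho],\qquad R=(1-\eta)\,\mathrm{Id}-\eta H(\Pi-S).$$
On $I$ we have $\kappa_i>1/2$. Hence $|I|\le4b^2$ and $\|e_i\|_\infty\le4b$, and so $\|(\Pi-S)f\|_\infty\le C\|f\|_\infty$.

We have $\Pi R=[(1-\eta)\mathrm{Id}+\eta K(\mathrm{Id}-S)]\,\Pi$. The bracket is self-adjoint, with eigenvalues $1-\eta+\eta\min\{\kappa_i,1-\rho\}$. These lie in $[0,1/g]$, since $\kappa_i\ge-b$ and $\eta(1+b)\le1$. Thus
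$$\|(\Pi-S)R^jf\|_2\le\|\Pi R^jf\|_2\le g^{-j}\|f\|_\infty.$$
Since $\|Hf\|_\infty\le b\|f\|_2$, it follows that
$$\|R^{j+1}f\|_\infty\le(1-\eta)\|R^jf\|_\infty+\eta b\,g^{-j}\|f\|_\infty.$$
Because $\rho\le1/2$,
$$(1-\eta)g\le1-\eta/2.\tag{5}$$
Summing the recursion gives
$$\|R^jf\|_\infty\le Cg^{-j}\|f\|_\infty.\tag{6}$$

**Step 2: the law $\mathbb Q$.** Start with $u_1=0$. Given the function $u_t$, set
$$v_t=-(\Pi-S)u_t,\qquad w_t=\Pi\bar v_t,\qquad\tilde q_t=(1+w_t)\,q_*,$$
where $\bar v_t$ is $v_t$ clipped to $[-1/4,1/4]$. Then $|w_t|\le1/2$ and $\tilde q_t\in\mathcal P_\nu$. Under $\mathbb Q$, the particles of round $t$ are drawn independently from $\tilde q_t$.

Put $\zeta_t=\hat q_t-\tilde q_t$ and $H\zeta_t=\int H(\cdot,\omega)\,\zeta_t(d\omega)$, and update
$$u_{t+1}=(1-\eta)u_t+\eta(Hv_t+H\zeta_t)=Ru_t+\eta H\zeta_t.$$
For a random function $Y$ on $\Omega$, let $[Y]_2$ and $[Y]_\psi$ be its $L^2$ and $\psi_2$ norms under $\mathbb Q\otimes q_*$.

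We have $u_t=\eta\sum_{s<t}R^{t-1-s}H\zeta_s$. For fixed $\omega$, the value $v_t(\omega)$ is therefore a sum of martingale differences, one for each particle. By (6), a particle of round $s$ contributes at most $Cg^{-(t-s)}/M_s$. The squares of these bounds sum to at most
$$C\sum_{s<t}g^{-2(t-s)}/m_s\le C/m_t.$$
Azuma's inequality bounds $[v_t]_\psi$. Using also $\Pi v_t=v_t$ and $|\bar v_t-v_t|\le v_t^2$, we obtain
$$[v_t]_\psi+[w_t]_\psi\le Cm_t^{-1/2},\qquad[w_t-v_t]_2\le C/m_t.\tag{7}$$

**Step 3: $U_t$ follows $u_t$.** The algorithm gives
$$U_{t+1}=(1-\eta)U_t+\eta\,(V[\hat q_t]-V[\tilde q_t])+\eta\,(V[\tilde q_t]-V_*).$$
Apply Lemma A to $V[\cdot](\omega)$, conditionally on the past. Use also $|V[\tilde q_t]-V_*|\le b\|w_t\|_1$ and (7). Both driving terms then have $[\cdot]_\psi\le Cm_t^{-1/2}$. By (5),
$$[U_t]_\psi\le Cm_t^{-1/2}.\tag{8}$$

Let $X_t=V[\hat q_t]-V_*-H\zeta_t-Hw_t$, and let $\tilde H=F^{(2)}(\tilde q_t;\cdot,\cdot)$. Then
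$$X_t=\big(V[\hat q_t]-V[\tilde q_t]-\tilde H\zeta_t\big)+(\tilde H-H)\zeta_t+\big(V[\tilde q_t]-V_*-Hw_t\big).$$
At each $\omega$, the conditional $L^2$ norms of these three terms are at most $cb/M_t$, $b\|w_t\|_1/\sqrt{M_t}$ and $b\|w_t\|_1^2/2$. The first bound is Lemma A, and the other two use $|F^{(3)}|\le b$. Hence $[X_t]_2\le C/m_t$. Finally,
$$U_{t+1}-u_{t+1}=(1-\eta)(U_t-u_t)+\eta H(w_t-v_t)+\eta X_t.$$
By (5) and (7),
$$[U_t-u_t]_2\le C/m_t.\tag{9}$$

**Step 4: the size of the correction $Su_t$.** For $i\in I$, let $y_{t,i}=\langle u_t,e_i\rangle$. Then $\langle Hv_t,e_i\rangle=\kappa_i(1-s_i)y_{t,i}=(1-\rho)y_{t,i}$. By symmetry of $H$,
$$y_{t+1,i}=y_{t,i}/g+\eta\,\zeta_t(He_i).$$
The variable $\zeta_t(He_i)$ is conditionally centered. Its conditional variance is at most $\big(\mathrm{Var}_{q_*}(He_i)+4b^2\|w_t\|_1\big)/m_t$. Summing the geometric series gives
$$\mathbb E_{\mathbb Q}\,y_{t,i}^2\le\frac{\eta^2g^2}{(g-1)m_t}\mathrm{Var}_{q_*}(He_i)+Cm_t^{-3/2}.$$
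Since $s_i\le\rho$ and $\eta\rho g=g-1$,
$$[Su_t]_2^2\le\frac{(g-1)k}{m_t}+Cm_t^{-3/2}.\tag{10}$$

**Step 5: the entropy cost.** Let $Y_t=\log(1+w_t)+\Pi U_t$. Then $q_t=e^{-Y_t}\tilde q_t/\tilde q_t(e^{-Y_t}\mid\xi)$. Using $\log z\le z-1$,
$$\mathrm{KL}(\tilde q_t\|q_t)\le\tilde q_t\big(e^{-Y_t}-1+Y_t\big)\le q_*\Big((1+w_t)\big(\tfrac12Y_t^2+\tfrac16|Y_t|^3e^{|Y_t|}\big)\Big).$$
By (7) and (8), $[Y_t]_\psi\le Cm_t^{-1/2}$. When this bound is at most one, Hölder's inequality yields
$$\mathbb E_{\mathbb Q}\,\mathrm{KL}(\tilde q_t\|q_t)\le\tfrac12[Y_t]_2^2+Cm_t^{-3/2}.\tag{11}$$
In the other rounds, $m_t\le C$ and $\mathrm{KL}(\tilde q_t\|q_t)\le1+4b$. So (11) holds there too, after enlarging $C$.

Since $v_t+\Pi u_t=Su_t$,
$$Y_t-Su_t=\big(\log(1+w_t)-w_t\big)+(w_t-v_t)+\Pi(U_t-u_t).$$
By (7) and (9), $[Y_t-Su_t]_2\le C/m_t$. Hence $[Y_t]_2^2\le[Su_t]_2^2+Cm_t^{-3/2}$. Combine this with (10), (11), $M_t\le m_t+1$ and the chain rule for KL:
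$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{t<T}M_t\,\mathbb E_{\mathbb Q}\,\mathrm{KL}(\tilde q_t\|q_t)\le\sum_{t<T}\Big(\frac{(g-1)k}2+Cm_t^{-1/2}\Big)\le\frac{(T-1)(g-1)k}2+C.$$

**Step 6: conclusion.** Let $E$ be the event in the theorem. By (8) and Markov's inequality, $\mathbb Q(E)\ge1-1/T$. The data processing inequality gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E)\log\frac1{\mathbb P(E)}-\log2.$$
Using $g-1\le g\log g$, we conclude that
$$\log\frac1{\mathbb P(E)}\le\frac{T(g-1)k}2+C\le\frac{gk}2\log m_T+C.$$
The bounds on the divergence and the objective follow from Lemma B and (4). ∎

### B.2 Refinement Phase: Proof of Theorem 2

Shift indices so that round $T$ has index $0$. Put
$$n_j=V[\hat q_j]-V[q_j],\qquad d_j=\mathrm{KL}(q_*\|q_j),\qquad\gamma_j=\mathcal L(q_j)-\mathcal L(q_*)\ge0.$$
Lemma A gives $\mathbb E\|n_j\|_3^3\le Cr^{12}$. Thus $\|n_j\|_3\le r^3$ for all $j<J$, with probability at least $1-Cr^2\ge1/2$. We work on this event.

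We use the three-point identity of mirror descent (see Lu et al., 2018). Together with (4), it gives
$$\begin{aligned}d_j-d_{j+1}-\mathrm{KL}(q_{j+1}\|q_j)&=(q_{j+1}-q_*)(W_{j+1}-W_j)\\&=\eta\big[\gamma_{j+1}-\Delta(q_{j+1},q_j)+\Delta(q_*,q_j)+(q_{j+1}-q_*)(n_j)\big].\end{aligned}$$
By (4), $\eta\Delta(q_{j+1},q_j)\le\mathrm{KL}(q_{j+1}\|q_j)$. Also $dq_{j+1}/dq_*\le e^{4b}$. Lemma B then implies
$$d_{j+1}+\eta\gamma_{j+1}\le d_j+\bar C\big(\|U_j\|_3^3+r^3\big).\tag{12}$$
The update and Pinsker's inequality give
$$\|U_{j+1}\|_3\le\max\big\{\|U_j\|_3,\ b\sqrt{2d_j}+r^3\big\}.\tag{13}$$

By Lemma B, $d_0\le\bar C_0r^2$ with $\bar C_0\ge1$. Suppose that $d_i\le2\bar C_0r^2$ for all $i\le j$. Then (13) gives $\|U_j\|_3\le\bar Cr$, and (12) gives
$$d_{j+1}+\eta\gamma_{j+1}\le d_j+\bar C_1r^3,$$
where $\bar C_1\ge\bar C_0$ does not depend on $j$. By induction, this inequality holds for all $j<J':=\lfloor\bar C_0/(\bar C_1r)\rfloor$.

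For $r\le1/\bar C_1$ we have $\bar C_0/(2\bar C_1r)\le J'\le J$. Summing over $j<J'$,
$$\min_{1\le j\le J'}\gamma_j\le\frac{2\bar C_0r^2}{\eta J'}\le\frac{4\bar C_1}{\eta}\,r^3.\qquad∎$$

### B.3 Inner Loop and Total Complexity

*Proof of Lemma 2.* Let $q=\mathcal G[W]$. Lemma A controls $F(\hat q)-F(q)$. For the entropy, let $N$ be the number of proposals used to produce one particle $\omega$. Given $\xi$, it is geometric with success probability $a=e^{-b}Z_W(\xi)$. Hence
$$\mathbb E\Big[\sum_{1\le j<N}\frac1j\,\Big|\,\xi\Big]=\sum_{j\ge1}\frac{(1-a)^j}j=b-\log Z_W(\xi).$$
So $\sum_{j<N}1/j-b-W(\omega)$ is an unbiased estimator of $\mathrm{KL}(q\|\pi)$. Its second moment is $O(b^2)$, because Jensen's inequality gives $\mathbb E(1+\log N)^2\le(1+2b)^2$. A median of means attains the stated sample size. ∎

*Proof of Corollary 1.* We may take $\epsilon$ small. Choose $r$ so that the bound in Theorem 2 equals $\epsilon/3$. Let $T\ge2$ be minimal with $C\sqrt{T/m_T}\le r$. Then $m_T=\tilde O(r^{-2})$.

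By Theorems 1 and 2, one run contains an $\epsilon/3$-optimal candidate with probability at least $P=\frac12e^{-C}m_T^{-g\bar k/2}$, and $1/P=\tilde O(\epsilon^{-g\bar k/3})$. Perform $\lceil P^{-1}\log(2/\delta)\rceil$ runs. Estimate every candidate to accuracy $\epsilon/3$, with total failure probability $\delta/2$. The selected candidate is $\epsilon$-optimal with probability $1-\delta$.

Per run, growth uses $\tilde O(r^{-2})$ particles, refinement uses $O(r^{-9})$, and estimation uses $\tilde O(r^{-1}\epsilon^{-2})$. The table follows from Lemma 1. When $k=0$, use Theorem 1 alone with $m_T=\tilde O(1/\epsilon)$. ∎

### B.4 Lower Bound: Proof of Theorem 3

We cancel the entropy on an $n$-dimensional cube and then hide a small well in it. The second step is the classical argument of Nemirovski and Yudin (1983).

**A flat cube.** Let $\chi(\theta)=(\operatorname{sign}\theta_j)_{j\le n}$ and $a(\mu)=\mu(\chi)$. Put
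$$\iota(s)=\tfrac12\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big],\qquad q^a=\prod_{j\le n}(1+a_j\chi_j)\,p_0.$$
Then $\mathrm{KL}(q\|p_0)=\mathrm{KL}(q\|q^{a(q)})+\sum_j\iota(a_j(q))$.

Let $r_0=1/(4\sqrt n)$. Let $\vartheta$ be a smooth cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and
$$\psi''(s)=1+\vartheta(s/r_0)\,\big(\iota''(s)-1\big).$$
Since $\iota''(s)=1/(1-s^2)$, we have $\psi\le\iota$, with equality on $[-r_0,r_0]$. Also $1\le\psi''\le1+1/(3n)$ and $|\psi'|,|\psi'''|\le c$ on $[-1,1]$.

**A hidden well.** Let $\varphi\ge0$ be smooth, supported in $(-1,1)^n$, with unique maximum $\varphi(0)=1$. For $r\le1$ and $z\in2r\mathbb Z^n\cap[-r_0,r_0]^n$, set
$$F_\circ(\mu)=-\sum_j\psi(a_j(\mu)),\qquad F_z(\mu)=F_\circ(\mu)-c_nr^3\varphi\big((a(\mu)-z)/r\big).$$
Choose $c_n>0$, independent of $r$, small enough that the last term has functional derivatives bounded by one and Hessian in $a$ of norm at most $1/(3n)$. Then $F_z$ satisfies **(A1)** with $B=cn$. It satisfies **(A2)** with $\phi=\chi/\sqrt n$ and $\beta=n+1$.

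The objective for $F_z$ has the unique minimizer $q^z$, with value $-c_nr^3$. It is nonnegative unless $a(q)$ lies in the cube $z+(-r,r)^n$. These cubes are disjoint, and there are at least $(r_0/2r)^n$ of them.

**Counting.** Fix the algorithm's random seed and run it on $F_\circ$. Its queries and its output meet at most $N+1$ cubes. For every other $z$, the run on $F_z$ is identical, and its output misses the cube of $z$. Averaging over the seed, there is a $z$ whose cube contains the output with probability at most $(N+1)(2r/r_0)^n$.

For part 1, choose $r$ with $c_nr^3=2\epsilon$. For part 2, choose $r=2\sqrt\epsilon$. Then $\mathrm{KL}(q\|q^z)\le\epsilon$ implies $\|a(q)-z\|_\infty\le\sqrt{2\epsilon}<r$. In both cases a successful output must lie in the cube. ∎

# ADDITIONAL RESULTS

## C Residual Networks

*Proof of Proposition 1.* Fix $(x,y)$. The layer masses $\mu_l=\mu(\{l\}\times\mathbb R^p)$ sum to one, so $\|z_l-z_0\|\le B_0$.

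Replace $\mu$ by $\mu+\sum_{j\le3}s_j\delta_{\omega_j}$ in the recursion. For nonempty $A\subset\{1,2,3\}$, let $z_l^A$ be the mixed derivative in $(s_j)_{j\in A}$ at zero. The chain rule gives $z_0^A=0$ and
$$\|z_l^A\|\le(1+B_0\mu_l)\,\|z_{l-1}^A\|+P_A\Big(\mu_l+\sum_{j\in A}\mathbb 1\{\xi_j=l\}\Big).$$
Here $P_A$ is a polynomial in $B_0$ and in the bounds for the proper subsets of $A$. Grönwall's inequality yields $\|z_l^A\|\le4e^{B_0}P_A$. By induction on $|A|$, these bounds depend only on $B_0$.

The corresponding mixed derivatives of $\mathbb E\,\ell(z_L,y)$ are therefore bounded symmetric kernels. A further derivative in the direction $\mu'-\mu$ obeys the same linear recursion as one in the direction $\delta_\omega$, with the source term integrated against $\mu'-\mu$. This gives the identities in **(A1)**. ∎

**Minibatches.** Give each particle the tag $(l,x,y)$, with $l$ uniform and $(x,y)\sim\mathcal D$ independent of $l$. Define $F(\mu)=\int\ell(z_L^\mu(x),y)\,d\mu$. The product rule and the bounds above give **(A1)**.

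Replacing a feasible $q$ by the product of its $(l,\theta)$-marginal with $\mathcal D$ preserves $F$ and does not increase KL. The optimal value is therefore unchanged. Up to a function of the tag, which does not affect $\mathcal G$,
$$F^{(1)}(\hat q;l,\theta)=\frac1M\sum_{j=1}^M\Big\langle\frac{\partial\ell}{\partial z_l}(x_j,y_j),\ f(\theta,z_{l-1}(x_j),x_j)\Big\rangle.$$
This is backpropagation on a minibatch of size $M$. Empty layers can be skipped. Drawing $n$ particles in a run thus takes $O(e^{2b}n^2)$ evaluations of blocks and their Jacobians in expectation, for any depth.

## D Noisy Gradient Descent: Proof of Theorem 4

Let $\mathbb P$ be the law of the algorithm, interpolated in continuous time with the drift frozen during each step. Under $\mathbb Q$, the first particle is drawn from $q_*$, and duplications occur at the same times. Between duplications, the particles independently follow
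$$d\theta=-(\nabla V_*(\theta)+\theta)\,dt+\sqrt2\,dB_t.$$
Every particle then has law $q_*$ at all times. This diffusion is reversible. Since $|V_*|\le b$, the Gaussian Poincaré inequality and the bounded perturbation argument give it a spectral gap of at least $e^{-2b}$. Let $(P_s)$ be its semigroup.

**Fluctuations.** For each $i\ge0$, a given particle has at most $2^i$ relatives whose lineage separated from its own at the start of the $i$-th stage before the current one. At least $i\tau$ time has passed since that separation. The inner product of their centered features has expectation
$$\|P_s(\phi-q_*(\phi))\|_2^2\le e^{-2i}\le4^{-i},\qquad s\ge i\tau.$$
At every time in a stage with $M$ particles, therefore,
$$\mathbb E_{\mathbb Q}\|(\hat\mu-q_*)(\phi)\|^2\le\frac1M\Big(1+\sum_{i\ge0}2^{-i}\Big)=\frac3M.\tag{14}$$

**Entropy cost.** By **(A3)**, both $|V[\mu]-V_*|$ and $\|\nabla V[\mu]-\nabla V_*\|$ are at most $b\|(\mu-q_*)(\phi)\|$. The drift under $\mathbb Q$ is $2b$-Lipschitz. Reversibility gives
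$$\mathbb E_{\mathbb Q}\|\theta_s-\theta_0\|^2=2\langle\theta,(\mathrm{Id}-P_s)\theta\rangle\le2ps.$$
Apply Girsanov's formula on each step, as in Dalalyan (2017). The cost is one quarter of the expected time integral of the squared drift difference. For one stage it is at most
$$\frac{\tau M}2\Big(4b^2\cdot2ph+\frac{3b^2}M\Big)=2b^2\tau.$$
The initial cost is $\mathrm{KL}(q_*\|p_0)\le2b$. There are $\log_2(2M)$ stages, so
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le2b+2b^2\tau\log_2(2M).$$

**Conclusion.** By (14), the event $E=\{\|(\hat\mu-q_*)(\phi)\|^2\le6/M\}$ has $\mathbb Q(E)\ge1/2$. As in Step 6 of Appendix B.1,
$$\mathbb P(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbb Q\|\mathbb P)}\ge(2M)^{-15b^2\tau}.$$
On $E$ we have $\|V[\hat\mu]-V_*\|_\infty^2\le6b^2/M$. Lemma B and (4) bound the objective gap by $3b^2(1+b)/M\le6b^3/M$. ∎
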